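\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\lele}{\operatorname{ll}}
\newcommand{\Rmin}{R^{\min}}
\newcommand{\true}{\texttt{true}}
\newcommand{\false}{\texttt{false}}
\newcommand{\none}{\texttt{none}}

\title[A Greedy Algorithm for ll-closed Constraints]{A Greedy Algorithm and a Short Datalog Lower Bound for ll-closed Temporal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{temporal reasoning, ll-closed constraints, Ord-Horn, greedy algorithms, Datalog}

\begin{document}

\begin{abstract}
Bodirsky and K\'ara proved that satisfiability of ll-closed temporal constraints, given by lists of weak linear orders or by ll-Horn formulas, can be decided in time $O(nm)$ for $n$ variables and input size $m$. We give a short proof of this theorem. A greedy deletion procedure, run at most twice, finds either a solution or two variables that are equal in all solutions. We also give a short proof of their theorem that Datalog cannot solve this problem.
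\end{abstract}

\maketitle

\section{Introduction}

Many problems in planning and scheduling ask whether events can be placed on a time line subject to conditions on their relative order. Such problems are NP-hard in general, but some useful classes of conditions admit fast algorithms. One is the Ord-Horn class of Nebel and B\"urckert~\cite{NB}, which Koubarakis~\cite{Kou} solved in quadratic time. Another consists of the AND/OR precedence constraints, whose feasibility M\"ohring, Skutella, and Stork~\cite{MSS} decide by repeatedly removing a job that has nothing left to wait for.

Bodirsky and K\'ara~\cite{BK} found a common generalization, the \emph{ll-closed} constraints. These form one of the tractable cases in the classification of temporal constraint languages~\cite{BKclass}; see also~\cite{Book}. The main theorem of~\cite{BK} says that an instance with $n$ variables and size $m$, given by lists of weak linear orders or by ll-Horn formulas, can be decided in time $O(nm)$. The hard step is to find variables that have to be equal. For this, the original proof develops minimal min-sets, builds a constraint graph with blocked vertices, and studies its sink components. To reach the time bound, it represents this graph implicitly and maintains it under projections.

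Several other algorithms have appeared since. Bodirsky and Rydval~\cite{BR} contract inclusion-minimal free sets and obtain a definition in fixed-point logic. Mottet~\cite{Mot} applies local consistency over a finite part of the domain; his proof uses minimal free sets and a sink component of an auxiliary graph. Zhuk~\cite{Zhu} analyses singleton algorithms by means of palette polymorphisms. Rydval and Spiess~\cite{RS} start from a finite relational basis and reduce to Ord-Horn by gadgets that grow with the instance. These works aim at uniformity or definability, rather than at the bound $O(nm)$.

We prove the theorem with this bound, for both representations and for unbounded arities. The idea is that greedy deletion finds the forced equalities by itself. When it gets stuck, we delete an arbitrary variable and carry on. The \emph{last} variable deleted in this way is, in every solution, minimal among the variables that were still present. A second run gives another such variable, and the two must be equal. The proof consists of two short lemmas. It needs no min-sets, free sets, projected instances, or constraint graph, and the implementation uses only counters and linked lists.

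Some ingredients are inherited. The outer loop, which looks for an injective solution and otherwise identifies variables and starts again, is from~\cite{BK}. So is the argument for Lemma~\ref{lem:ready}(a), and part (b) of that lemma adapts the way lexicographic combinations are used there. Greedy deletion is the method of~\cite{MSS}. Looking at the last restart of a search is familiar from the Kosaraju--Sharir algorithm~\cite{Sha}. Our contribution is the observation that the minima of a solution on a stuck set form a stuck set again, together with the double run that exploits it.

Bodirsky and K\'ara also showed that no Datalog program solves constraints of the form $x>y\vee x>z$, using regular graphs of large girth and a pebble-game characterization of Datalog. We replace both by an induction on derivations over a small torus. The device of moving one violated constraint out of sight is known from lower bounds for linear equations~\cite{ABD}, and the moves are those of the standard robber strategy on a grid in the game of Seymour and Thomas~\cite{ST}. No proof below relies on a cited result.

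\section{Temporal Constraints}\label{sec:prelim}

A relation $R\subseteq\Q^k$ is \emph{temporal} if membership of a tuple depends only on the weak linear order of its entries. These are the relations first-order definable in $(\Q,<)$. A \emph{constraint} is a formula $R(x_1,\dots,x_k)$ with $R$ temporal; variables may be repeated. An \emph{instance} $\Phi$ is a finite set of constraints. We write $X$ for its set of variables, which we take to be non-empty. An \emph{assignment} is a map $X\to\Q$, and a \emph{solution} is an assignment that satisfies all constraints. Adding a constant to an assignment does not change which constraints it satisfies. For a set $\Gamma$ of temporal relations, $\mathrm{CSP}(\Gamma)$ asks whether an instance with relations from $\Gamma$ has a solution.

In the input, each constraint comes with a description of its relation. As in~\cite{BK}, this is either an ll-Horn formula (see the next section) or the list of the weak linear orders of its tuples. We store a weak linear order on $k$ positions as a vector of ranks in $\{1,\dots,k\}$. If it is given as a set of pairs, counting predecessors produces such a vector in linear time. We write $n$ for the number of variables and $m$ for the total size of the input, so $n\le m$. Running times refer to the usual random access machine.

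\section{ll-closed Relations}\label{sec:ll}

Order $\Q^2$ as follows. First come the pairs $(a,b)$ with $a\le0$, sorted by $a$ and then by $b$. They are followed by the pairs with $a>0$, sorted by $b$ and then by $a$. Let $\lele\colon\Q^2\to\Q$ be an embedding of this countable linear order into $(\Q,<)$. Thus $\lele$ is injective, and $\lele(a,b)<\lele(a',b')$ in each of the following cases:
\begin{itemize}
\item[(L1)] $a\le0$ and $a<a'$;
\item[(L2)] $a=a'\le0$ and $b<b'$;
\item[(L3)] $a,a'>0$ and $b<b'$;
\item[(L4)] $0<a<a'$ and $b=b'$.
\end{itemize}
We apply $\lele$ to tuples and assignments componentwise. A temporal relation $R$ is \emph{ll-closed} if $s,t\in R$ implies $\lele(s,t)\in R$. A constraint is ll-closed if its relation is.

An \emph{ll-Horn formula} is a conjunction of clauses of the forms
\begin{align}
(x_1=y_1\wedge\dots\wedge x_k=y_k)&\to(z_0>z_1\vee\dots\vee z_0>z_l),\label{eq:strict}\\
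(x_1=y_1\wedge\dots\wedge x_k=y_k)&\to(z_0>z_1\vee\dots\vee z_0>z_l\vee z_0=z_1=\dots=z_l),\label{eq:weak}
\end{align}
where $k,l\ge0$ and variables may coincide. For $l=0$ the conclusion of~\eqref{eq:strict} is false and that of~\eqref{eq:weak} is true. We treat each clause in the input as a separate constraint.

\begin{proposition}[\cite{BK}]\label{prop:horn}
Relations defined by ll-Horn formulas are ll-closed.
\end{proposition}

\begin{proof}
Let $s$ and $t$ satisfy a clause, and put $r=\lele(s,t)$ and $Z=\{z_0,\dots,z_l\}$. We may assume that $r$ satisfies the premise and that $z_0$ is $r$-minimal in $Z$, since otherwise $r$ satisfies the clause. As $\lele$ is injective, $s$ and $t$ satisfy the premise too. Hence, if $z_0$ is minimal in $Z$ under one of them, then that assignment is constant on $Z$ and the clause has the form~\eqref{eq:weak}.

If $s(z_0)\le0$, then $z_0$ is $s$-minimal by (L1). So $s$ is constant on $Z$, and $z_0$ is $t$-minimal by (L2). If $s(z_0)>0$, then $s$ is positive on $Z$ by (L1), and $z_0$ is $t$-minimal by (L3). So $t$ is constant on $Z$, and $z_0$ is $s$-minimal by (L4). In both cases the clause has the form~\eqref{eq:weak}, and $s$, $t$, and therefore $r$ are constant on $Z$.
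\end{proof}

\section{A Greedy Algorithm for ll-closed Constraints}\label{sec:alg}

Let $\Phi$ be an instance with ll-closed constraints. We try to build a solution from the bottom up, asking each constraint separately which of the remaining variables may come next.

\begin{definition}
Let $x\in U\subseteq X$. A \emph{witness for $x$ in $U$} of a constraint $\phi$ is an assignment $t$ that satisfies $\phi$ and has $t(x)<t(u)$ for all $u\in U\setminus\{x\}$. We call $x$ \emph{ready in $U$} if every constraint of $\Phi$ has such a witness. A non-empty set $U$ is \emph{stuck} if none of its elements is ready in $U$.
\end{definition}

Readiness is \emph{monotone}: if $x$ is ready in $U$, then it is ready in every subset of $U$ that contains $x$. The next lemma is the only place where we use that the constraints are ll-closed.

\begin{lemma}\label{lem:ready}\leavevmode
\begin{itemize}
\item[(a)] If $x_1,\dots,x_n$ enumerates $X$ and each $x_i$ is ready in $\{x_i,\dots,x_n\}$, then $x_i\mapsto i$ is a solution.
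\item[(b)] If $U$ is stuck and $s$ is a solution, then the set $M$ of $s$-minimal elements of $U$ is stuck.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix a constraint $\phi$. Let $s_i$ be a witness of $\phi$ for $x_i$ in $\{x_i,\dots,x_n\}$, shifted so that $s_i(x_i)=0$. Put $t_n=s_n$ and $t_i=\lele(s_i,t_{i+1})$ for $i<n$. Every $t_i$ satisfies $\phi$, and downward induction with (L1) and (L3) gives $t_i(x_i)<\dots<t_i(x_n)$. So $x_i\mapsto i$ orders the variables as $t_1$ does, and satisfies $\phi$.

(b) Shift $s$ so that it is $0$ on $M$ and positive on $U\setminus M$. If $t$ is a witness of a constraint for $x$ in $M$, then $\lele(s,t)$ is a witness of that constraint for $x$ in $U$: use (L2) to compare $x$ with $M\setminus\{x\}$, and (L1) to compare it with $U\setminus M$. So a variable that is ready in $M$ would be ready in $U$.
\end{proof}

The procedure Sweep in Figure~\ref{fig:alg} deletes the elements of a set one at a time. It takes a ready element whenever there is one. Otherwise it makes a \emph{forced} deletion, of any element outside a protected set $P$ with $|P|\le1$. We call Sweep only when each constraint is satisfiable on its own. Then no singleton is stuck, so a forced deletion is always possible.

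\begin{figure}[ht]
\begin{minipage}{0.85\textwidth}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
$\mathrm{Sweep}(U,P)$\\
\>$\mathit{last}:=\none$\\
\>while $U\neq\emptyset$\\
\>\>if some element is ready in $U$, let $v$ be one\\
\>\>else choose any $v\in U\setminus P$ and set $\mathit{last}:=(U,v)$\\
\>\>$U:=U\setminus\{v\}$\\
\>return $\mathit{last}$\\[1.5ex]
$\mathrm{Solve}(\Phi)$\\
\>repeat\\
\>\>if some constraint is unsatisfiable on its own, return \false\\
\>\>run $\mathrm{Sweep}(X,\emptyset)$\\
\>\>if the result is \none, return \true; else call it $(U,x)$\\
\>\>$(W,y):=\mathrm{Sweep}(U,\{x\})$\\
\>\>replace $y$ by $x$ in all constraints, and remove $y$ from $X$
\end{tabbing}
\end{minipage}
\caption{Two sweeps find a forced equality.}\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:last}
If a sweep returns $(W,y)$, then $y$ lies in every stuck subset of $W$. Consequently, $s(y)\le s(w)$ for every solution $s$ and every $w\in W$.
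\end{lemma}

\begin{proof}
Let $S\subseteq W$ be stuck, and let $v$ be the first element of $S$ that the sweep deletes. At that moment the current set contains $S$, so by monotonicity $v$ is not ready in it, and the deletion is forced. The only element of $W$ whose deletion is forced is $y$. Hence $y=v\in S$. Since $W$ is stuck, Lemma~\ref{lem:ready}(b) lets us take for $S$ the set of $s$-minimal elements of $W$.
\end{proof}

\begin{example}
Take the constraints $a\ge b$, $b\ge a$, $(c>a\vee c>d)$, and $d>c$. The set $X$ is stuck. If the first sweep forces $a$, then $b,c,d$ can follow as ready elements, and the result is $(X,a)$. The second sweep protects $a$. It may force $c$, after which $d$ is ready. It is then stuck at $\{a,b\}$ and has to force $b$, so the poor choice of $c$ is forgotten. Once $b$ is replaced by $a$, a sweep deletes $a,c,d$ without force. This gives the solution $a=b<c<d$.
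\end{example}

\begin{theorem}\label{thm:main}
Let $\Phi$ be an instance with $n$ variables and size $m$ whose constraints are ll-closed, each given by a list of weak linear orders or by an ll-Horn formula. Then $\mathrm{Solve}(\Phi)$ decides whether $\Phi$ has a solution, and it can be implemented to run in time $O(nm)$.
\end{theorem}

\begin{proof}
\emph{Correctness.} The answer \false\ is clearly correct for the current instance, and the answer \true\ is correct by Lemma~\ref{lem:ready}(a). Suppose that the first sweep returns $(U,x)$. As $U$ is stuck, the second sweep makes a forced deletion. It therefore returns a pair $(W,y)$ with $W$ stuck, $y\in W\subseteq U$, and $y\neq x$. Lemma~\ref{lem:last} for the first sweep gives $x\in W$. For every solution $s$, the same lemma now gives
\[
s(x)\le s(y)\quad\text{because }y\in U,
\qquad
s(y)\le s(x)\quad\text{because }x\in W.
\]
So replacing $y$ by $x$ does not affect whether there is a solution. The relations are unchanged, hence still ll-closed, and there is one variable fewer. Thus Solve gives the right answer after at most $n$ rounds.

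\emph{Running time.} We show that a round takes time $O(m)$. Say that a constraint \emph{delays} $v\in U$ if it has no witness for $v$ in the current set $U$. A satisfiable constraint can delay only variables that occur in it, and a delay that has ended does not resume during the sweep. We keep a flag for each delay, a count of the delays of each variable, and linked lists of $U$ and of its elements with count zero. The next variable to delete is then found in constant time. For \emph{last} we record only the time of the deletion, and recover the set at the end from the order of deletions. It remains to test each constraint for satisfiability and to maintain its flags, in total time linear in its size. We do this on a fresh copy of the constraint for each sweep.

\emph{Lists of orders.} Discard the orders that give different ranks to two occurrences of one variable. The constraint is satisfiable if and only if an order remains. For each remaining order, bucket sort the distinct variables of the constraint that lie in $U$ into a doubly linked list, keeping their ranks. The constraint has a witness for one of these variables exactly when it is the unique least element of some list. This is read off the first two entries of the list. When a variable is deleted, we unlink its occurrences and inspect the front of each affected list again. The cost is constant per occurrence.

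\emph{Clauses.} Drop the premises of the form $v=v$. If a premise remains, every injective assignment satisfies the clause, and it delays nothing. Otherwise let $Z=\{z_1,\dots,z_l\}\setminus\{z_0\}$. If $Z$ is empty, the clause is unsatisfiable in case~\eqref{eq:strict} and always true in case~\eqref{eq:weak}. If $Z$ is non-empty, the clause is satisfiable and can delay only $z_0$, which it does exactly as long as $Z\cup\{z_0\}\subseteq U$. Again a deletion costs constant time per occurrence.

Each sweep therefore takes time $O(m)$, and so does the substitution of $x$ for $y$.
\end{proof}

When Solve accepts, the deletion order of its last sweep yields a solution of the input, by undoing the substitutions. Reversing the order of $\Q$ gives the same theorem for the dual operation $-\lele(-a,-b)$.

\section{Inexpressibility in Datalog}\label{sec:datalog}

Let $\Rmin=\{(a,b,c)\in\Q^3\mid a>b\vee a>c\}$. This relation is ll-closed by Proposition~\ref{prop:horn}.

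A \emph{Datalog program} $\Pi$ for $\mathrm{CSP}(\{\Rmin\})$ consists of finitely many rules $\psi\leftarrow\psi_1,\dots,\psi_l$. The head $\psi$ is an atomic formula with an auxiliary relation symbol, and the atomic formulas $\psi_i$ of the body use auxiliary symbols or $\Rmin$. The program starts with the constraints of an instance as its \emph{facts}. Whenever a substitution turns the body of a rule into known facts, it derives the corresponding head. It \emph{solves} the problem if it derives a distinguished nullary fact \false\ on exactly the instances that have no solution.

\begin{theorem}[\cite{BK}]\label{thm:datalog}
$\mathrm{CSP}(\{\Rmin\})$ is not solved by any Datalog program.
\end{theorem}

\begin{proof}
Suppose that $\Pi$ solves it, and choose $N\ge2$ larger than the number of variables in any rule. Let $F$ consist of the facts $\Rmin(a,b,c)$ that are true in $\Q$ and of everything $\Pi$ derives from them. A derivation uses only finitely many of the initial facts. Reading the rationals in them as variables, we get a satisfiable instance. Hence $\false\notin F$.

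Consider the torus $X=\mathbb{Z}_N^2$, with arcs from each $v$ to $v+(1,0)$ and to $v+(0,1)$. Let $\Phi$ consist of the constraints
\[
\phi_v=\Rmin\bigl(v,\;v+(1,0),\;v+(0,1)\bigr),\qquad v\in X.
\]
Any assignment violates $\phi_v$ at a vertex $v$ of least value. So $\Pi$ derives \false\ from $\Phi$.

Call an injective assignment a \emph{$v$-solution} if it satisfies $\phi_u$ for all $u\neq v$. For example, $(i,j)\mapsto-(Ni+j)$, where $0\le i,j<N$, is an $(N-1,N-1)$-solution. The exceptional vertex can be moved. Given a $v$-solution $s$ and a directed path from $v$ to $w$, give the vertices of the path new values that decrease along the path and lie below all values of $s$. The result is a $w$-solution. Indeed, each vertex of the path other than $w$ has a smaller successor. Each vertex off the path keeps its value, and the values of its successors do not increase.

Say that $v$ \emph{avoids} a set or tuple of vertices if none of them lies in the row or in the column of $v$. We claim the following.

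\begin{quote}
If the fact $T(\bar u)$ belongs to $\Phi$ or is derived from $\Phi$, if $v$ avoids $\bar u$, and if $s$ is a $v$-solution, then $T(s(\bar u))\in F$.
\end{quote}

We use induction on the derivation. If the fact belongs to $\Phi$, then it is not $\phi_v$, so $s$ satisfies it. Otherwise let $A$ be the set of vertices substituted in the last rule application; it contains the entries of $\bar u$. As $|A|<N$, some vertex $w$ avoids $A$. Follow the row of $v$ until it meets the column of $w$, and then follow that column to $w$. This path misses $\bar u$, so it turns $s$ into a $w$-solution $s'$ with $s'(\bar u)=s(\bar u)$. By induction, applied with $w$ and $s'$, the images under $s'$ of all facts in the body lie in $F$. The same rule then puts $T(s'(\bar u))=T(s(\bar u))$ into $F$. This proves the claim.

Every vertex avoids the empty tuple, so the claim gives $\false\in F$, a contradiction.
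\end{proof}

All assignments in the claim are injective. The proof therefore also applies if distinct variables of a rule must be replaced by distinct elements, as in the operational definition in~\cite{BK}.

\section{Conclusion}

Greedy deletion, the natural test for AND/OR precedence constraints, also decides ll-closed constraints in time $O(nm)$ in both representations, once it is allowed to continue past a stuck set. The reason is that stuck sets stay stuck when restricted to the minima of a solution. The correctness proof uses the constraints only through Lemma~\ref{lem:ready}. It therefore gives a polynomial-time algorithm for any other representation of ll-closed relations in which the existence of a witness can be tested in polynomial time, also after variables have been identified.

\end{document}
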